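# Optimal sparsity of the C-vine method among smooth generators of random correlation matrices, and lower bounds for approximate generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator of random $d\times d$ correlation matrices maps independent random inputs to $\binom d2$ correlations. We count the pairs formed by a correlation and an input on which it depends. For the C-vine method the count is $d(d-1)(2d-1)/6$. We prove that this is the exact minimum over all generators of full support that are smooth on a compact box, with any number of inputs. If the map is only Lipschitz on a bounded box, or is definable in an o-minimal structure, at most $\binom d2$ pairs can be saved. We then allow arbitrary functions of independent fair bits, and ask only for a small constant relative error with respect to the LKJ distribution with a fixed parameter. The optimal count is still of order $d^3$. Reading the bits adaptively saves at most a factor of order $\log^2 d$.

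*Keywords:* Correlation matrix; Dependence vines; LKJ distribution; Complexity of sampling; Sparse Jacobian

## 1. Introduction

Lewandowski, Kurowicka and Joe [1] extended the methods of Joe [2] and of Ghosh and Henderson [3] for generating a correlation matrix $R$ with density proportional to $\det(R)^{\eta-1}$, $\eta>0$. This law is now called LKJ$(\eta)$. They showed that any regular vine can be used, and they recommended the C-vine because its partial correlations are the cheapest to convert. Even on a C-vine, however, a typical correlation is computed from about $2d/3$ independent random variables. We ask whether some other construction, based on a vine or not, can use fewer.

Let $\Lambda$ be the number of inputs on which a correlation depends, summed over all correlations. For a smooth map, $\Lambda$ is the number of entries of the Jacobian matrix that are not identically zero. It is also the number of reads needed when each correlation is computed separately from its inputs. It is not the running time of an algorithm that shares intermediate results, which fast matrix multiplication makes subcubic.

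We show that the C-vine minimizes $\Lambda$, in every dimension, among generators that are smooth on a compact box and have the set of all correlation matrices as support. Some regularity is needed here, since a single real input can encode a whole matrix. For inputs that are bits no regularity is needed. In that case we prove a bound of order $d^3$ for every generator that approximates LKJ$(\eta)$ to a small constant relative error, and a bound of order $d^3/\log^2d$ when the bits are read adaptively.

Later work on LKJ generators has reduced the number of calls to univariate generators by means of the Wishart distribution; see Wang, Wu and Chu [4] and Hansen [5]. These constructions also have $\Lambda$ of order $d^3$. We know of no earlier lower bound beyond the trivial $\Lambda\ge\binom d2$. Our bit model comes from the complexity theory of distributions initiated by Viola [6]. Lower bounds in that theory concern discrete objects such as codewords [7], strings of fixed weight [8] and permutations [9].

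Section 2 treats real inputs, using the boundary of the set of correlation matrices. Section 3 treats approximate generators, using the third moment of the spectrum. Section 4 shows by examples how sharp the bounds are, and Section 5 concludes.

## 2. Generating correlation matrices from real inputs

Let $d\ge2$ and $N=\binom d2$. We regard the compact set $\mathcal E_d$ of positive semidefinite correlation matrices as a subset of $\mathbb R^N$. An *entry* always means an entry above the diagonal.

**Definition 1** (*Generator, reach*). A generator consists of independent random variables $U_1,\dots,U_m$, with values in intervals $I_1,\dots,I_m$, and a Borel map $F:I_1\times\dots\times I_m\to\mathbb R^N$. It is *full* if the law of $F(U)$ has support $\mathcal E_d$. An entry *depends* on input $u$ if it takes different values at two points that differ only in coordinate $u$. The *reach* of $u$ is the number of entries that depend on $u$.

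Let $n_k$ be the number of inputs of reach at least $k$. Then $\Lambda$ is the sum of all reaches, so
$$\Lambda=\sum_{k\ge1}n_k .$$

**Definition 2** (*Smooth, tame*). A generator is *smooth* if each $I_u$ is compact and is the support of $U_u$, and $F$ extends to a $C^\infty$ map on a neighbourhood of the box. It is *tame* if either the box is bounded and $F$ is Lipschitz, or $F$ is definable in an o-minimal expansion of the real field.

The definable maps include those given by finite formulae in arithmetic operations, roots, exponentials, logarithms, comparisons, and sines and cosines of bounded arguments [10]. The onion method and the generators of [4,5] are therefore tame. The only fact we need is that the closure of a definable image of a subset of $\mathbb R^n$ has dimension at most $n$ [11, Chapter 4].

### 2.1. The vine generators

We use the vine terminology of [1]. The partial correlations on a regular vine parametrize the positive definite correlation matrices [12]. Write the partial correlation on edge $e$ as $\cos\theta_e$, with $\theta_e\in[0,\pi]$. This change of variables does not affect any reach.

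On the C-vine put $\rho_{ki;1,\dots,k-1}=\cos\theta_{ki}$ for $k<i$. Then $R=LL^{\mathrm T}$, where $L$ is lower triangular and (see [5,13])
$$L_{ik}=\cos\theta_{ki}\prod_{l<k}\sin\theta_{li}\quad(k<i),\qquad L_{ii}=\prod_{l<i}\sin\theta_{li}.\tag{1}$$
The angle $\theta_{ki}$ occurs only in the correlations $r_{ij}$ with $j\ge k$, $j\ne i$. So each of the $d-k$ angles in tree $T_k$ has reach at most $d-k$. For the C-vine it follows that
$$n_k\le N-\binom k2\quad(1\le k\le d-1),\qquad n_d=0.\tag{2}$$

**Lemma 1.** *For every regular vine, the entries of $R$ are polynomials in the $\cos\theta_e$ and $\sin\theta_e$. Hence, with the angles as inputs, the vine generators of LKJ$(\eta)$ are smooth and full.*

**Proof.** Let $R$ be the Gram matrix of linearly independent unit vectors $x_1,\dots,x_d$. A *chain* is a sequence $e_1\in e_2\in\dots\in e_d$ in which $e_1$ is a variable and $e_n$ is an edge of $T_{n-1}$ for $n\ge2$. A chain orders the variables by their first appearance in the constraint sets, and so determines a Gram–Schmidt basis. Call the chain *good* if the coordinates of all $x_i$ in this basis are polynomials of the stated kind. We show by induction on $d$ that all chains are good.

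Suppose two chains differ only in $e_n$. Their orders differ by an exchange of the conditioned variables of $e_{n+1}$. Their bases differ in two vectors, through the matrix with rows $(\cos\theta,\sin\theta)$ and $(\sin\theta,-\cos\theta)$, where $\theta=\theta_{e_{n+1}}$. So both chains are good or neither is.

Any two chains are linked by such changes. Indeed, by induction this holds for chains through a given m-child of the top edge, and for $d\ge3$ the two m-children have a common m-child. It therefore suffices to find one good chain.

Let variable $d$ be in the conditioned set of the top edge. The edges not involving $d$ form a regular vine on $d-1$ variables. The other edges are $\{d,j_n\mid j_1,\dots,j_{n-1}\}$, $1\le n<d$, for some order $j_1,\dots,j_{d-1}$ [1, proof of Lemma 5]. By regularity, their m-children that do not involve $d$ form a chain of the smaller vine with this order. That chain is good by induction. After appending the top edge, the coordinates of $x_d$ have the form (1), so the extended chain is good. ■

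### 2.2. Sparse perturbations of singular correlation matrices

For $0\le k\le d-2$, let $\mathcal S_k$ be the set of matrices in $\mathcal E_d$ that have rank $d-k$ and whose principal minors of order $d-k$ are all nonzero. Put
$$N_k=N-\binom{k+1}2 .$$
Let $\pi_k:\mathbb R^N\to\mathbb R^{N_k}$ retain the entries in the first $d-k-1$ rows.

**Lemma 2.** *The set $\pi_k(\mathcal S_k)$ has nonempty interior.*

**Proof.** Put $n=d-k$. Choose unit vectors $x_1,\dots,x_d\in\mathbb R^n$ such that any $n$ of them are linearly independent. Change signs so that $x_n,\dots,x_d$ lie on one side of the hyperplane spanned by $x_1,\dots,x_{n-1}$. Their Gram matrix is in $\mathcal S_k$.

Write its first $n-1$ rows as $(A,b_n,\dots,b_d)$ with $A$ square. Then $A$ is positive definite, $b_j^{\mathrm T}A^{-1}b_j<1$, and
$$r_{ij}=b_i^{\mathrm T}A^{-1}b_j+\sqrt{1-b_i^{\mathrm T}A^{-1}b_i}\,\sqrt{1-b_j^{\mathrm T}A^{-1}b_j}\qquad(i,j\ge n).$$
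The same formula completes all nearby values of the $N_k$ retained entries to a correlation matrix of rank $n$. The minors remain nonzero by continuity. ■

The next lemma is an elementary statement on uniqueness of matrix completions. See [14] for the general theory.

**Lemma 3.** *Let $R\in\mathcal S_k$. Let $H$ be a symmetric matrix with zero diagonal and with $h$ nonzero entries above the diagonal.*

(a) *If $h\le k$ and $y^{\mathrm T}Hy=0$ for all $y\in\ker R$, then $H=0$.*

(b) *If $h\le k-1$ and $y^{\mathrm T}Hy\ge0$ for all $y\in\ker R$, then $H=0$.*

**Proof.** A vector in $\ker R$ with $k$ zero coordinates is zero, because the complementary principal submatrix is nonsingular. Since $\dim\ker R=k$, any $k$ coordinates of a vector in $\ker R$ can be prescribed freely.

Suppose $H_{ab}\ne0$. Each of the other $h-1$ nonzero entries has an index outside $\{a,b\}$. Choose one such index for each of them, and let $C$ be the set of chosen indices. Then $|C|\le h-1$, and
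$$y^{\mathrm T}Hy=2H_{ab}\,y_ay_b\quad\text{whenever $y$ vanishes on $C$.}$$

In case (a), enlarge $C$ to a set of $k-1$ indices avoiding $a$ and $b$. Take $y\in\ker R$ that vanishes on $C$ and has $y_a=1$. Then $y_b\ne0$, so $y^{\mathrm T}Hy\ne0$, a contradiction.

In case (b), we have $|C|+2\le k$. So we may prescribe $y=0$ on $C$, $y_a=1$ and $y_b=-H_{ab}$. Then $y^{\mathrm T}Hy<0$, a contradiction. ■

### 2.3. Optimality of the C-vine

**Theorem 1.** *Every smooth full generator satisfies*
$$n_k\ge N-\binom k2\quad(1\le k\le d-1),\qquad\text{and hence}\qquad\Lambda\ge\frac{d(d-1)(2d-1)}6 .$$
*The C-vine generator of LKJ$(\eta)$ attains equality in all these inequalities.*

**Proof.** By continuity and compactness, $F$ maps its box onto $\mathcal E_d$. Fix $0\le k\le d-2$. We show that $n_{k+1}\ge N_k$.

Partition the box into its finitely many relatively open faces. Let $x$ be a point with $R=F(x)\in\mathcal S_k$, let $\Phi$ be the face containing $x$, and let $u$ be a coordinate that varies on $\Phi$. For $y\in\ker R$, the function $y^{\mathrm T}F(\cdot)y$ is nonnegative and vanishes at $x$. Therefore
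$$y^{\mathrm T}\,\partial_uF(x)\,y=0\qquad(y\in\ker R).$$
If $u$ has reach at most $k$, Lemma 3(a) gives $\partial_uF(x)=0$. So the derivative of $\pi_k\circ F|_\Phi$ at $x$ has rank at most $n_{k+1}$.

Suppose $n_{k+1}<N_k$. Then every point of $\pi_k(\mathcal S_k)$ is a critical value of one of the finitely many $C^\infty$ maps $\pi_k\circ F|_\Phi$. By Sard's theorem $\pi_k(\mathcal S_k)$ has measure zero, which contradicts Lemma 2.

Summing the inequalities gives $\Lambda\ge(d-1)N-\binom d3=d(d-1)(2d-1)/6$. Equality for the C-vine follows from (2). ■

Thus, when the inputs of a smooth full generator are listed by decreasing reach, the list dominates that of the C-vine term by term. Additional inputs do not help, and neither does a different law of full support.

**Corollary 2.** *The C-vines are the only regular vines that attain the minimum of $\Lambda$ in Theorem 1.*

**Proof.** We use induction on $d$, the case $d=2$ being trivial. By Lemma 1 and Theorem 1, a minimizing vine has $n_d=0$.

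When the partial correlations above $T_1$ are zero, $r_{ij}$ is the product of the correlations on the path from $i$ to $j$ in $T_1$. So an edge that splits $T_1$ into parts of sizes $a$ and $d-a$ has reach at least $a(d-a)$. This is less than $d$ only for $a\in\{1,d-1\}$. Hence $T_1$ is a star, say with centre 1.

The remaining trees form a regular vine on $2,\dots,d$, which generates the matrix $(\rho_{ij;1})$. Let $\Lambda'$ be its count. From
$$r_{ij}=\cos\theta_{1i}\cos\theta_{1j}+\rho_{ij;1}\sin\theta_{1i}\sin\theta_{1j}$$
we get $\Lambda=(d-1)^2+\Lambda'$. So the smaller vine is also minimizing, and it is a C-vine by induction. ■

A tame map may branch, or may approach singular matrices only as its inputs tend to infinity. We then replace differentiation by changing the inputs one at a time.

**Theorem 3.** *Every tame full generator satisfies*
$$n_k\ge N-\binom{k+1}2\quad(1\le k\le d-2),\qquad\text{and hence}\qquad\Lambda\ge\frac{d(d-1)(d-2)}3 .$$
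*The last quantity is the count for the C-vine minus $\binom d2$.*

**Proof.** Fix $k$, and number the inputs so that those of reach at most $k-1$ are $1,\dots,\ell$. For points $x,x'$ of the box, let $x^{(j)}$ be $x$ with its first $j$ coordinates replaced by those of $x'$.

If $x$ and $x'$ are independent copies of $U$, each $x^{(j)}$ has the law of $U$. By Fubini's theorem we can therefore fix $x'$ so that $U$ lies almost surely in
$$\mathcal A=\{x:\ F(x^{(j)})\in\mathcal E_d\ \text{ for }0\le j\le\ell\}.$$

Let $R\in\mathcal S_k$. Since the generator is full, there are $x_n\in\mathcal A$ with $F(x_n)\to R$. Along a subsequence, $F(x_n^{(j)})\to R_j\in\mathcal E_d$ for every $j$. We have $R_0=R$, and $R_j-R_{j-1}$ has at most $k-1$ nonzero entries. If $R_{j-1}=R$, then
$$y^{\mathrm T}(R_j-R)y=y^{\mathrm T}R_jy\ge0\qquad(y\in\ker R),$$
so $R_j=R$ by Lemma 3(b). By induction $R_\ell=R$.

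The map $x\mapsto\pi_kF(x^{(\ell)})$ is a function of $n_k$ variables. We have shown that the closure of its image contains $\pi_k(\mathcal S_k)$, and so contains a nonempty open subset of $\mathbb R^{N_k}$. In the Lipschitz case this closure is a Lipschitz image of a compact box, and has Hausdorff dimension at most $n_k$. In the definable case it also has dimension at most $n_k$. Thus $n_k\ge N_k$, and summation gives the bound on $\Lambda$. ■

## 3. Approximate generators

The proofs above use singular matrices, which have probability zero under LKJ$(\eta)$. They say nothing about a generator that may make small errors. We now give a different argument that covers this case.

Fix $\eta>0$ and put $\nu=d+2\eta-1$. Asymptotic statements refer to $d\to\infty$ with $\eta$ fixed. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms and entropies are natural, and a random variable that is not discrete has infinite entropy. The output $F(U)$ is viewed as a symmetric matrix with unit diagonal. It need not be positive semidefinite.

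**Definition 3** (*Accuracy*). A generator is *$\varepsilon$-accurate* if $F(U)$ can be coupled with $R\sim\mathrm{LKJ}(\eta)$ so that
$$P\big(\|F(U)-R\|_F>\varepsilon\sqrt d\,\big)\le\varepsilon .$$

Since $E\|R-I\|_F^2=d(d-1)/\nu\sim d$, the number $\varepsilon$ is a relative error. The condition holds if the total variation distance is at most $\varepsilon$. It also holds if the quadratic Wasserstein distance is at most $\varepsilon^{3/2}\sqrt d$.

We also allow groups of entries to be computed together.

**Definition 4** (*Bit generator*). The inputs of a bit generator are finitely many independent uniform signs. The entries are partitioned into *tiles*. Tile $w$ involves a set $V_w\subset\{1,\dots,d\}$ of row and column indices, and we put $v_w=|V_w|$. Each tile is computed by a decision tree, which reads inputs one at a time and then outputs arbitrary real functions of the values read. The generator is *nonadaptive* if each tile always reads the same inputs. If tile $w$ reads $q_w$ inputs in expectation, the *cost* is
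$$Q=\sum_w v_wq_w .$$

When the tiles are single entries, $Q/2$ is the expected total number of reads.

### 3.1. Background results

Let $\nu W$ have the Wishart distribution with $\nu$ degrees of freedom and identity scale. Then $W_{ij}=\sigma_i\sigma_jr_{ij}$, where $R\sim\mathrm{LKJ}(\eta)$ and the variables $\nu\sigma_i^2\sim\chi^2_\nu$ are mutually independent [4,5]. Also $Er_{ij}^2=1/\nu$ and $Er_{ij}^4\le3/\nu^2$ for $i\ne j$. Since $E(\sigma_1\sigma_2-1)^2\le E(\sigma_1^2\sigma_2^2-1)^2=O(1/\nu)$, we have
$$E\|W-R\|_F^2=O(1).\tag{3}$$

For symmetric $B$ with $\|B\|<\nu/2$, the Laplace transform is [15]
$$E\exp\operatorname{tr}(BW)=\det(I-2B/\nu)^{-\nu/2}.$$
As $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le\frac14$, it follows that
$$E\exp\operatorname{tr}\big(B(W-I)\big)\le\exp\big(2\|B\|_F^2/\nu\big)\qquad(\|B\|\le\nu/4).\tag{4}$$

Fix an absolute constant $\gamma\in(0,1)$ with $\gamma\log(9e/\gamma)<10^{-4}$. Let $\mathcal K$ be the convex set of symmetric matrices that have norm at most $40$ and whose principal submatrices of order at most $\gamma d$ all have norm at most $1/12$. Define
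$$Y=(W-I)\,\mathbf 1\{W-I\in\mathcal K\}.$$

**Lemma 4.** *We have $E\|Y-(R-I)\|_F^2=O(1)$, $\;E\|Y\|_F^2=d+O(1)$ and $E\operatorname{tr}Y^3=d+O(1)$.*

**Proof.** For a unit vector $y$ and $t>0$, apply (4) with $B=\pm\frac\nu4\min(t,1)\,yy^{\mathrm T}$. This gives
$$P\big(|y^{\mathrm T}(W-I)y|>t\big)\le2\exp\big(-\nu\min(t,t^2)/8\big).$$
The norm of a symmetric matrix of order $n$ is at most twice the largest absolute value of its quadratic form on a fixed set of at most $9^n$ unit vectors [16, Sections 4.2 and 4.4]. Apply this to $W-I$ and to its principal submatrices of order $\lfloor\gamma d\rfloor$. We obtain
$$P(W-I\notin\mathcal K)\le2\cdot9^de^{-5\nu/2}+2(9e/\gamma)^{\gamma d}e^{-\nu/4608}.$$
This is exponentially small in $d$, while each fixed moment of $\|W\|_F$ grows polynomially. By the Cauchy–Schwarz inequality, the truncation changes the moments under consideration by $o(1)$. The first claim now follows from (3).

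By the Laplace transform, the cumulants of $\nu W$ are $\nu$ times those of $gg^{\mathrm T}$, where $g$ is a standard normal vector. The matrix $gg^{\mathrm T}-I$ has one eigenvalue $g^{\mathrm T}g-1$ and $d-1$ eigenvalues $-1$. Hence
$$E\operatorname{tr}(W-I)^2=\frac{d(d+1)}\nu,\qquad E\operatorname{tr}(W-I)^3=\frac{d(d^2+3d+4)}{\nu^2}.\qquad■$$

**Lemma 5.** *Let $J$ and $\tau$ be discrete random variables, with $J$ independent of $W$. Then*
$$E\big\|E[Y\mid J,\tau]\big\|_F^2\le\frac{200}\nu\big(H(\tau\mid J)+\log2\big).$$

**Proof.** After conditioning on $J$ we may assume that $J$ is constant. Let $\mathcal A$ be an event of positive probability. Put $M=E[Y\mid\mathcal A]$ and $B=\nu M/160$, so that $\|B\|\le\nu/4$. By Jensen's inequality and (4),
$$P(\mathcal A)\,e^{\nu\|M\|_F^2/160}\le Ee^{\operatorname{tr}(BY)}\le1+Ee^{\operatorname{tr}(B(W-I))}\le2e^{2\nu\|M\|_F^2/160^2}.$$
Thus $\|M\|_F^2\le(200/\nu)\log(2/P(\mathcal A))$. Average this over the events $\{\tau=t\}$. ■

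### 3.2. A third moment inequality

The trace of the third power is a standard statistic for distinguishing Wishart matrices from matrices with independent entries [17]. We show that it cannot be built up from martingale increments that lie in small principal submatrices. Put $\alpha=10^{-4}$.

**Lemma 6.** *Let $\mathcal F_0\subset\dots\subset\mathcal F_m$ be a filtration on a probability space carrying $Y$. Let $X$ be a bounded symmetric $\mathcal F_m$-measurable matrix. Put $X_j=E[X\mid\mathcal F_j]$ and $\Delta_j=X_j-X_{j-1}$. Let $G_1,\dots,G_m$ be random sets of at most $\gamma d$ indices, and let $\Delta_j^{\rm out}$ be $\Delta_j$ with the block $G_j\times G_j$ replaced by zero. For $d\ge d_0(\eta)$, at least one of*
$$E\|X-Y\|_F^2,\qquad E\big\|E[Y\mid\mathcal F_0]\big\|_F^2,\qquad\sum_{j=1}^mE\|\Delta_j^{\rm out}\|_F^2\tag{5}$$
*exceeds $\alpha^2d$.*

**Proof.** Suppose that none does. Put $Y_j=E[Y\mid\mathcal F_j]$ for $j\le m$, and put $Y_{m+1}=Y$, $G_{m+1}=\emptyset$ and $\Delta_{m+1}=0$. Write
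$$D_j=Y_j-Y_{j-1}=A_j+B_j,$$
where $A_j$ is the part of $D_j$ in $G_j\times G_j$.

Martingale increments are orthogonal. Hence, for large $d$,
$$\sum_jE\|D_j\|_F^2\le2d,\qquad\sum_jE\|D_j-\Delta_j\|_F^2\le E\|Y-X\|_F^2\le\alpha^2d .$$
The triangle inequality then gives $\sum_jE\|B_j\|_F^2\le4\alpha^2d$.

Put $M_j=2Y_{j-1}+Y_j$. Expanding the cube gives
$$\operatorname{tr}Y_j^3-\operatorname{tr}Y_{j-1}^3=3\operatorname{tr}(Y_{j-1}^2D_j)+\operatorname{tr}(M_jD_j^2),$$
and the first term on the right has mean zero.

By convexity every $Y_j$ lies in $\mathcal K$. So $\|M_j\|\le120$, and the submatrix of $M_j$ on $G_j\times G_j$ has norm at most $1/4$. Since $D_j^2=A_j^2+D_jB_j+B_jA_j$, we get
$$\operatorname{tr}(M_jD_j^2)\le\tfrac14\|D_j\|_F^2+240\,\|D_j\|_F\|B_j\|_F .$$
Also $\operatorname{tr}Y_0^3\le40\|Y_0\|_F^2$. Summing over $j$ and using the Cauchy–Schwarz inequality, we find
$$E\operatorname{tr}Y^3\le\big(40\alpha^2+\tfrac12+480\sqrt2\,\alpha\big)d<0.6\,d .$$
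This contradicts Lemma 4 for large $d$. ■

The first quantity in (5) is controlled by the accuracy.

**Lemma 7.** *There are absolute constants $h,\varepsilon_0>0$ with the following property. Given an $\varepsilon_0$-accurate generator, let $X$ be obtained from $F(U)-I$ by clipping each element to $[-h/\sqrt d,\,h/\sqrt d\,]$. For $d\ge d_0(\eta)$, the inputs can be coupled with $W$ so that*
$$E\|X-Y\|_F^2\le\alpha^2d,\qquad E\|X\|_F^2\le2d,\qquad\max_{i,j}|X_{ij}|\le1 .$$

**Proof.** Extend the coupling of Definition 3 to a coupling of $U$ and $W$. Let $X'$ be the clipped version of $R-I$. Clipping is a contraction, and always $\|X-X'\|_F\le2h\sqrt d$. So
$$E\|X-X'\|_F^2\le(\varepsilon_0^2+4h^2\varepsilon_0)\,d .$$
For large $d$ we also have
$$E\|X'-(R-I)\|_F^2\le d^2\cdot\frac d{h^2}\,Er_{12}^4\le\frac{4d}{h^2}.$$
Choose $h$ large and then $\varepsilon_0$ small, and apply Lemma 4. ■

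### 3.3. Nonadaptive generators

Call an input *wide* if the entries that depend on it involve more than $\gamma d$ indices.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every $\eta>0$ and $d\ge d_0(\eta)$. In every $\varepsilon_0$-accurate generator, the wide inputs have joint entropy at least $cd^2$. Every $\varepsilon_0$-accurate nonadaptive bit generator has $\Lambda\ge cd^3$ and $Q\ge cd^3$.*

**Proof.** Take $X$ from Lemma 7. Clipping creates no new dependence on the inputs. Let $\mathcal F_0$ be generated by the vector $\tau$ of wide inputs, and reveal the other inputs one at a time. Let $G_j$ consist of the indices of the entries that depend on the input revealed at step $j$. Then $|G_j|\le\gamma d$, and independence of the inputs gives $\Delta_j^{\rm out}=0$.

By Lemma 6, the second quantity in (5) exceeds $\alpha^2d$. By Lemma 5,
$$H(\tau)\ge\alpha^2d\nu/200-\log2 .$$

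If the inputs are bits, at least $H(\tau)/\log2$ of them are wide. Each wide input contributes more than $\gamma d/2$ to $\Lambda$. In a nonadaptive generator it also contributes more than $\gamma d$ to $Q=\sum_u\sum_{w\text{ reads }u}v_w$. ■

### 3.4. Adaptive generators

A shallow decision tree can depend on very many inputs, so Theorem 4 does not bound the number of adaptive reads. The distinction can be substantial: for random permutations, adaptivity reduces the number of reads per output from polynomial to polylogarithmic [9].

We need a first-level version of an inequality of Schramm and Steif [18]; see also O'Donnell and Servedio [19].

**Lemma 8.** *Let $f$ be computed by a decision tree on independent uniform signs, and let $p_u$ be the probability that the tree reads $U_u$. For every $\delta>0$,*
$$\sum_{u:\,p_u\le\delta}\big(E[fU_u]\big)^2\le\delta\operatorname{Var}f .$$

**Proof.** Put $\phi_u=U_u\mathbf 1\{u\text{ is read}\}$. Whether $u$ is read does not depend on $U_u$, and $f$ does not depend on $U_u$ when $u$ is not read. Hence $E\phi_u=0$, $E\phi_u^2=p_u$ and $E[fU_u]=E[f\phi_u]$.

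For $u\ne u'$, the event that both are read, with $u$ first, does not depend on $U_{u'}$. The same holds with the roles exchanged, so $E[\phi_u\phi_{u'}]=0$. Bessel's inequality now gives $\sum_{p_u>0}(E[fU_u])^2/p_u\le\operatorname{Var}f$. ■

In the next proof, the role of the wide inputs is played by the inputs that a random sample of tiles reads. Finding frequently read positions by sampling is an idea used by Impagliazzo and Rudich [20].

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $\eta>0$ and $d\ge d_0(\eta)$, every $\varepsilon_0$-accurate bit generator has*
$$Q\ge\frac{c\,d^3}{\log^2d}.$$

**Proof.** Put $\kappa=\alpha^2/400$, $\beta=\alpha^2/14$ and $c=\gamma\kappa\beta/16$. Suppose that $Q\le cd^3/\log^2d$, and set
$$\lambda=\frac{\kappa\log^2d}{cd},\qquad s=\frac{8\log d}\lambda,\qquad\delta=\frac\beta{\log d}.$$
Then $\lambda Q\le\kappa d^2$ and $2s/\delta=\gamma d$. For large $d$ we also have $s\ge1$ and $Q\le d^3$. Take $X$ from Lemma 7, so that the first quantity in (5) is at most $\alpha^2d$. We construct a filtration and sets $G_j$ for which the other two quantities obey the same bound. This will contradict Lemma 6.

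*Step 1: the filtration.* Independently of $(U,W)$, form a set $J$ of tiles by including each tile $w$ independently with probability $1-e^{-\lambda v_w}$. Run the trees of these tiles in a fixed order. Let $\tau$ record the positions and values read, and let $\mathcal F_0=\sigma(J,\tau)$.

The expected number of inputs read is at most $\lambda Q$. Hence $H(\tau\mid J)\le\kappa d^2\log2$. By Lemma 5, the second quantity in (5) is at most $\alpha^2d$ for large $d$.

Let $u_1,\dots,u_m$ be a uniformly random ordering of all inputs, independent of $(U,W,J)$. Obtain $\mathcal F_j$ from $\mathcal F_{j-1}$ by revealing $u_j$ and $U_{u_j}$. Given $\mathcal F_j$, the inputs not yet revealed are independent uniform signs. Moreover, $u_{j+1}$ is conditionally independent of $U$ and uniform on the $m-j$ remaining positions. If $u_{j+1}$ is already recorded in $\tau$, then $\Delta_{j+1}=0$.

*Step 2: the remaining inputs have few readers.* Let $Q_u$ be the sum of $v_w$ over the tiles that read $u$ on input $U$. Then $\sum_uEQ_u=Q$ and $Q_u\le d^2$. Given $U$, the probability that $u$ is not recorded in $\tau$ equals $e^{-\lambda Q_u}$.

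Let $\mathcal B$ be the event that some input not recorded in $\tau$ has $Q_u>s$. A union bound gives
$$P(\mathcal B)\le Qe^{-\lambda s}\le d^{-5}.$$
Let $\zeta$ be the first $j\ge0$ with $P(\mathcal B\mid\mathcal F_j)>d^{-2}$, and put $\zeta=\infty$ if there is none. Doob's maximal inequality gives $P(\zeta<\infty)\le d^{-3}$. If $j<\zeta$ and $u$ is not recorded in $\tau$, then
$$E[Q_u\mid\mathcal F_j]\le s+d^2P(\mathcal B\mid\mathcal F_j)\le2s .\tag{6}$$

*Step 3: the sets $G_j$.* At time $j$, put $p_{w,u}=P(\text{tile $w$ reads }u\mid\mathcal F_j)$. If $j<\zeta$ and $u=u_{j+1}$ is not recorded in $\tau$, let
$$G_{j+1}=\bigcup_{w:\,p_{w,u}>\delta}V_w .$$
Otherwise let $G_{j+1}=\emptyset$. In the first case, (6) gives
$$|G_{j+1}|\le\delta^{-1}\sum_wv_wp_{w,u}\le2s/\delta=\gamma d .$$

*Step 4: the increments outside these sets.* If $u=u_{j+1}$ has not been revealed before, entry $e$ of $\Delta_{j+1}$ equals $U_u\,E[X_eU_u\mid\mathcal F_j]$, where the expectation is taken for the fixed position $u$. Suppose that $j<\zeta$, and that $e$ belongs to tile $w$ but not to $G_{j+1}\times G_{j+1}$. Then $p_{w,u}\le\delta$.

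Apply Lemma 8 to each entry, with the revealed inputs held fixed, and average over $u_{j+1}$. This gives
$$E\big[\mathbf 1\{j<\zeta\}\,\|\Delta_{j+1}^{\rm out}\|_F^2\big]\le\frac\delta{m-j}\,E\|X-X_j\|_F^2 .\tag{7}$$

We have two bounds for the last expectation. By Lemma 7 it is at most $2d$. For the second bound, consider the event that some tile reads an input that is unrevealed at time $j$. This event is $\mathcal F_j$-measurable. It has probability at most $Q(m-j)/m$, since the ordering is independent of $U$. Outside this event $X=X_j$, and on it $E[\|X-X_j\|_F^2\mid\mathcal F_j]\le d^2$. So $E\|X-X_j\|_F^2\le d^5(m-j)/m$.

Put $n=m-j$ and split the sum at $n=m/d^5$. For large $d$, the sum of (7) over $j$ is at most
$$\delta\sum_{n=1}^m\frac1n\min\Big(2d,\frac{d^5n}m\Big)\le\delta\big(1+2d(1+5\log d)\big)\le13\beta d .$$
The increments after time $\zeta$ contribute at most
$$E\big[\mathbf 1\{\zeta<\infty\}\,\|X-X_\zeta\|_F^2\big]\le d^2P(\zeta<\infty)\le1/d .$$
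So the third quantity in (5) is at most $14\beta d=\alpha^2d$ for large $d$. This is the required contradiction. ■

## 4. Sharpness of the bounds

### 4.1. Two inputs per entry without regularity

The regularity assumptions in Theorems 1 and 3 cannot simply be dropped. Let $f$ be the LKJ density on the interior of $\mathcal E_d$, extended by zero. Let $f_n(x)$ be the infimum of $f$ over the half-open dyadic cube of side $2^{-n}$ that contains $x$. Then $f_n\uparrow f$. The expansion
$$f=f_0+\sum_{n\ge1}(f_n-f_{n-1})$$
writes $f$ as a countable mixture of uniform densities on cubes.

Let one input select the cube, and give each entry one further input that selects its coordinate in that cube. This generator is exact and has $\Lambda\le2N$. By Theorem 4, its first input must have entropy of order at least $d^2$.

### 4.2. A bit generator of cubic cost

The Bartlett decomposition [15] gives $\nu W=ZZ^{\mathrm T}$. Here $Z$ is lower triangular with independent elements, $Z_{ik}$ is standard normal for $k<i$, and $Z_{ii}^2\sim\chi^2_{\nu-i+1}$.

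Divide the real line into $2^b$ intervals of equal normal probability. The interval containing $Z_{ik}$ is described by $b$ fair bits. Let $\tilde Z_{ik}$ be the conditional mean of $Z_{ik}$ given these bits, and put $\tilde Z_{ii}=EZ_{ii}$. Then $\xi_b=E\tilde Z_{21}^2\le1$ tends to $1$ as $b\to\infty$. For $i<j$, output
$$F_{ij}=\frac1\nu\sum_{k\le i}\tilde Z_{ik}\tilde Z_{jk}=E[W_{ij}\mid\text{all bits}].$$

We have $\operatorname{Var}\chi_n\le E(\chi_n-\sqrt n)^2\le E(\chi_n^2-n)^2/n=2$. Therefore
$$EF_{ij}^2=\frac{(i-1)\xi_b^2+\xi_b(EZ_{ii})^2}{\nu^2}\ge\frac{\xi_b^2(\nu-2)}{\nu^2}.$$
Also $E(W_{ij}-F_{ij})^2=1/\nu-EF_{ij}^2$. Together with (3), this gives
$$E\|F-R\|_F^2\le\big(1-\xi_b^2+o(1)\big)d .$$
Given $\varepsilon>0$, choose $b$ with $1-\xi_b^2<\varepsilon^3$. By Markov's inequality the generator is $\varepsilon$-accurate for large $d$. It is nonadaptive, and tile $w$ reads at most $bdv_w$ bits. In particular $\Lambda\le bd^3$, so Theorem 4 has the right order.

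The same conclusion holds for square tiles. Split the indices into $\lceil d/t\rceil$ groups of size at most $t$, where $1\le t\le d$. Let a tile consist of the entries within one group or between two groups. The generator above then makes $O(bd^3/t)$ reads in total. Since $v_w\le2t$, Theorem 4 shows that every $\varepsilon_0$-accurate nonadaptive bit generator with these tiles makes at least $cd^3/(2t)$ reads.

**Table 1.** Average number of inputs per entry. The last two rows refer to single-entry tiles, accuracy $\varepsilon_0$, fixed $\eta$ and large $d$.

| Class of generators | Lower bound | Attained |
|---|---|---|
| Smooth, full | $(2d-1)/3$ | $(2d-1)/3$ (C-vine) |
| Tame, full | $(2d-4)/3$ | $(2d-1)/3$ (C-vine) |
| Borel, full | $1$ | at most $2$ |
| Bits, nonadaptive | $\Omega(d)$ | $O(d)$ |
| Bits, adaptive (expected reads) | $\Omega(d/\log^2d)$ | $O(d)$ |

## 5. Conclusions

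The C-vine was preferred in [1] after a comparison with other vines. Measured by the dependence of entries on inputs, it is optimal among all smooth generators of full support. A tame generator of full support can save at most one input per entry on average. For arbitrary functions of fair bits, accepting a small constant relative error leaves the optimal count at order $d^3$.

Three questions remain open. We do not know whether a tame generator can improve on the C-vine at all, or whether the factor $\log^2d$ in Theorem 5 can be removed. Finally, for smooth full generators, the least possible *maximum* number of inputs per entry lies between $(2d-1)/3$ and the C-vine value $2d-3$, and we have not determined it.
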